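# The Local Structure of Fastest-Consensus Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper characterizes the local patterns that occur in optimal consensus networks, the simple directed graphs that maximize algebraic connectivity for their numbers of vertices and arcs. A pattern is an induced subgraph together with the numbers of arcs joining each of its vertices to and from the rest of the graph. Each of its vertices is assumed to be reachable from outside. For an integer $k\ge1$, a pattern occurs in some optimal graph of algebraic connectivity $k$ if and only if none of its uncontrollable or unobservable eigenvalues has real part below $k$. The largest algebraic connectivity of an $n$-vertex graph containing a fixed pattern is also studied. If such eigenvalues exist, they determine it exactly for large $n$. If none exists and the pattern has at least two vertices, it has order $\ln n$. It then equals $(1+o(1))\ln n/T$, where $T$ is the last time at which the heat trace of the pattern equals $1$, provided that the trace crosses $1$ at that time.

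## I. Introduction

Consider $n$ agents on the vertices of a simple directed graph $\mathbb G$, each moving its state toward the states of its in-neighbors. The dynamics is $\dot x=-Lx$ [1]. Here $L=L(\mathbb G)$ is the diagonal matrix of in-degrees minus the matrix $A$ with $A_{ij}=1$ exactly when $(j,i)$ is an arc. One eigenvalue of $L$ is $0$. The smallest real part among the other $n-1$ eigenvalues is the *algebraic connectivity* $a(\mathbb G)$, the exponential rate at which the agents agree. A graph with $n$ vertices and $m$ arcs is *optimal* if no simple directed graph with the same $n$ and $m$ has a larger algebraic connectivity.

Lu, Gamarra and Liu [2] showed that the optimal value lies between $\lfloor m/(n-1)\rfloor$ and $m/(n-1)$. They found all optimal graphs for $m=n-1$ and for $m\ge(n-1)^2$, and proved that unions of stars are optimal. These families are almost regular, although [2] also exhibits small optimal graphs that are not. Related spectra are studied in [3], [4]. The structure of optimal graphs in general is left open in [2].

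For undirected graphs, local structure limits global speed. Algebraic connectivity is at most vertex connectivity in a noncomplete graph [5]. By interlacing, it is also at most the second smallest eigenvalue of any principal submatrix of $L$. Such bounds can fail badly without symmetry, as Mehta and Schulman [6] showed for edge expansion. This raises two questions. Which pieces can an optimal directed graph contain? How fast can a network be if it must contain a given piece?

Two lines of work come closest. In control theory, a dynamic compensator can move every mode except the fixed ones [7], [8]. That compensator has arbitrary real gains, whereas the rest of a consensus network has unit weights and must itself run the consensus protocol. In symbolic dynamics, Boyle and Handelman [9] characterized the nonzero spectra of primitive matrices by trace conditions, using a theorem that prescribes a submatrix. Kim, Ormes and Roush [10] treated integer matrices. Those results let the dimension grow freely and do not prescribe how a submatrix is attached. Our construction borrows generic preliminary feedback from [11], path generating functions and Euler products from [10], and state splitting from symbolic dynamics [12].

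This paper answers both questions for patterns that can be reached from outside. Fixed modes turn out to be the only local obstruction to optimality. When there are none, a trace inequality gives the exponential growth rate of the smallest network that reaches a given speed, apart from one degenerate case. Section II states these results and derives them from one construction, which is given in Section III.

## II. Patterns in Optimal Directed Graphs

A *pattern* $\mathcal P$ is a simple directed graph $\mathbb H$ on $\nu\ge1$ vertices, with nonnegative integers $p_i,o_i$ for each vertex $i$. A graph $\mathbb G$ *contains* $\mathcal P$ if $\mathbb H$ is an induced subgraph of $\mathbb G$ and each $i$ has exactly $p_i$ in-neighbors and $o_i$ out-neighbors outside $\mathbb H$. In that case
$$L_{\mathcal P}=L(\mathbb H)+\operatorname{diag}(p_1,\dots,p_\nu)$$
is a principal submatrix of $L(\mathbb G)$.

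Vertex $i$ is an *input* if $p_i>0$ and an *output* if $o_i>0$. The pattern is *open* if every vertex is reachable in $\mathbb H$ from an input. All eigenvalues of $L_{\mathcal P}$ then have positive real parts. Every proper induced subgraph of a strongly connected graph defines an open pattern.

A *port minor* of a $\nu\times\nu$ matrix is a minor obtained by deleting $j\ge0$ input rows and $j$ output columns. The empty minor is $1$. Let $\eta(\lambda)$ be the monic greatest common divisor of the port minors of $\lambda I-L_{\mathcal P}$. Its roots, with multiplicity, are the *hidden* eigenvalues of $\mathcal P$. The other eigenvalues of $L_{\mathcal P}$ are *visible*. The following facts are classical [8], [13]. The first says that hidden means uncontrollable or unobservable.

**Lemma 1.**

(a) A number $\lambda$ is hidden if and only if $L_{\mathcal P}$ has, for $\lambda$, a right eigenvector vanishing on the outputs or a left eigenvector vanishing on the inputs.

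(b) Let a square matrix $X$ have a principal $\nu\times\nu$ block $Y$, of which only the input rows and output columns have nonzero entries outside $Y$. Then $\det X$ is a linear combination of the port minors of $Y$, with coefficients polynomial in the other entries. In particular, $\eta$ divides the Laplacian characteristic polynomial of every graph containing $\mathcal P$.

**Proof of Lemma 1:** For (b), group the terms of $\det X$ by the rows and columns of $Y$ that the permutation matches outside $Y$.

For (a), put $Y=\lambda I-L_{\mathcal P}$, and let $\Theta$ range over matrices supported on input rows and output columns. The coefficients of $\det(Y+\Theta)$, as a polynomial in $\Theta$, are the port minors up to sign. So $\lambda$ is hidden exactly when every $Y+\Theta$ is singular, and either kind of eigenvector ensures this.

Conversely, choose $\Theta$ to maximize the rank of $Y+\Theta$, and take nonzero left and right null vectors $y,x$. If $y_ix_j\ne0$ for an input $i$ and an output $j$, then increasing $\Theta_{ij}$ raises the rank. Hence $y$ vanishes on the inputs or $x$ vanishes on the outputs, and that vector is a null vector of $Y$. ∎

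**Theorem 1.** Let $\mathcal P$ be an open pattern and $k\ge1$ an integer. Some optimal graph with algebraic connectivity $k$ contains $\mathcal P$ if, and only if, every hidden eigenvalue of $\mathcal P$ has real part at least $k$.

In that case there is such a graph on $n$ vertices for every large $n$. It can be taken strongly connected if $k\ge2$ and every vertex of $\mathbb H$ has a directed path to an output.

Three examples illustrate the theorem.

- Take any $\mathbb H$ with all $p_i=o_i=1$. Nothing is hidden, so this pattern occurs in optimal graphs for every $k$. Optimal graphs can therefore be arbitrarily far from almost regular.
- Take a bidirectional path, attached only by one incoming and one outgoing arc at one end. An eigenvector of an irreducible tridiagonal matrix cannot vanish at an end, so this pattern also occurs for every $k$. In an undirected graph it forces $a=O(\nu^{-2})$.
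- Take an input vertex and two further vertices whose only in-neighbor it is. The eigenvalue $1$ is hidden, so this pattern is forbidden for every $k\ge2$.

The next result says how large a fast network containing $\mathcal P$ must be. Define
$$\tau(t)=\sum_{\lambda\ \rm visible}e^{-t\lambda},\qquad T_-=\sup\{t\ge0:\tau(t)>1\},\qquad T_+=\sup\{t\ge0:\tau(t)\ge1\},$$
with $\sup\emptyset=0$. The two times agree unless $\tau$ touches $1$ tangentially after its last crossing. They always agree when $L_{\mathcal P}$ has real spectrum, for instance when $\mathbb H$ is undirected or acyclic. Let $a_{\mathcal P}(n)$ be the largest algebraic connectivity of an $n$-vertex simple directed graph containing $\mathcal P$.

**Theorem 2.** Let $\mathcal P$ be an open pattern.

(a) If $\mathcal P$ has hidden eigenvalues, then for all large $n$, $a_{\mathcal P}(n)$ equals the smallest of their real parts.

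(b) If $\mathcal P$ has none and $\nu\ge2$, then $0<T_-\le T_+<\infty$ and
$$\frac1{T_+}\le\liminf_{n\to\infty}\frac{a_{\mathcal P}(n)}{\ln n}\le\limsup_{n\to\infty}\frac{a_{\mathcal P}(n)}{\ln n}\le\frac1{T_-}.$$

Thus a fixed network, however slow, can be made arbitrarily fast by attaching an auxiliary network through just two arcs, provided the resulting open pattern is controllable and observable. Part (b) also gives the exact asymptotic price of low in-degrees.

**Corollary 1.** Fix integers $j\ge2$ and $d\ge1$. Among $n$-vertex simple directed graphs with at least $j$ vertices of in-degree at most $d$, the largest algebraic connectivity is $(d/\ln j+o(1))\ln n$.

All three statements rest on the following theorem, proved in Section III.

**Theorem 3.** Let $\mathcal P$ be an open pattern and $T>T_+$. For every large integer $k$ there is a simple directed graph containing $\mathcal P$ that has at most $e^{Tk}$ vertices, at least $k$ of them outside $\mathbb H$. Its Laplacian spectrum consists of one $0$, the hidden eigenvalues, and eigenvalues with real part greater than $k$. The graph can be taken strongly connected if every vertex of $\mathbb H$ has a directed path to an output.

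To certify optimality, we need one more lemma. It uses the norm argument for algebraic integers that goes back to Schur [14].

**Lemma 2.** Let $k,s$ be integers with $k\ge1$. If $\mathbb G$ has $n>2s^2+k^2+1$ vertices and $k(n-1)+s$ arcs, then $a(\mathbb G)\le k$.

**Proof of Lemma 2:** Suppose $a(\mathbb G)>k$, and write the nonzero eigenvalues as $k+\mu_2,\dots,k+\mu_n$. The numbers $\operatorname{Re}\mu_i$ are positive and sum to $s$. If $d_i$ are the in-degrees, then
$$k^2+\sum\mu_i^2=\operatorname{tr}(L-kI)^2=\sum(d_i-k)^2+\operatorname{tr}A^2\ge0.$$
Hence $\sum|\mu_i|^2\le k^2+2\sum(\operatorname{Re}\mu_i)^2\le k^2+2s^2$. But $\prod\mu_i$ is a nonzero integer, so the AM–GM inequality gives $\sum|\mu_i|^2\ge n-1$. This is a contradiction. ∎

By a *follower* we mean a new vertex with $k$ in-neighbors outside $\mathbb H$ and no out-neighbors. Adding one preserves the pattern and adds the eigenvalue $k$.

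**Proof of Theorem 1:** Necessity follows from Lemma 1(b), since hidden eigenvalues are nonzero.

For sufficiency, apply Theorem 3 with a parameter at least $k$. This gives a graph containing $\mathcal P$ with $a\ge k$. Adding followers makes $a=k$ and leaves $s=m-k(n-1)$ unchanged. By Lemma 2, the graph is optimal once $n$ is large.

For the strongly connected version, first enlarge $\mathcal P$ by two vertices $v_1,v_2$. Join them to each other in both directions, and give them $p_{v_1}=p_{v_2}=k-1$, $o_{v_1}=1$ and $o_{v_2}=0$. By Lemma 1(a), no new value becomes hidden. Theorem 3 gives a strongly connected graph with $a\ge k$.

This graph has an arc $(v,x)$ with $v\in\{v_1,v_2\}$ and $x$ outside $\mathbb H$ and the pair. Add a vertex $v^\circ$ with the same in-neighbors as $v$, and replace $(v,x)$ by $(v^\circ,x)$. The Laplacian acts as before on vectors that agree at $v$ and $v^\circ$, and it acts as $k$ on the quotient. So the step adds one vertex, $k$ arcs and the eigenvalue $k$.

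Let $\bar v$ be the other vertex of the pair. The path $v,\bar v,v^\circ,x$ preserves strong connectivity, and the step can be repeated with the arc $(\bar v,v^\circ)$. Use these steps in place of followers. ∎

**Proof of Theorem 2 and Corollary 1:** Part (a) follows from Lemma 1(b), Theorem 3 and the addition of followers.

In (b), $\tau(0)=\nu\ge2$ and $\tau(t)\to0$, so $0<T_-\le T_+<\infty$. The matrix $cI-L$ is nonnegative for large $c$, so $\operatorname{tr}e^{-tL_{\mathcal P}}\le\operatorname{tr}e^{-tL}$. Therefore
$$\tau(t)\le1+ne^{-a(\mathbb G)t}.\tag{1}$$
Any fixed $t>0$ with $\tau(t)>1$ gives $a(\mathbb G)\le(\ln n+O(1))/t$. For the lower bound, use Theorem 3 with $k=\lfloor\ln n/T\rfloor$ and add followers.

For the corollary, $(e^{-tL})_{ii}\ge e^{-td_i}$ gives (1) with $je^{-dt}$ on the left. The matching lower bound is part (b) for $j$ isolated vertices with $p_i=d$ and $o_i=1$. ∎

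## III. Construction of Fast Directed Graphs

We now prove Theorem 3. Since $T>T_+$ is arbitrary, a bound of $e^{(T+o(1))k}$ vertices suffices.

The graph is built around a hub whose return paths are prescribed by three polynomials. These must have nonnegative coefficients. To arrange this, we first add cycles to the pattern until, after time $T$, the total trace is nearly that of a single slow mode. The hub then cancels all slow modes except the hidden ones.

Fix $\varepsilon\in(0,1/100)$ so small that all eigenvalues of $L_{\mathcal P}$ have real part above $10\varepsilon$, and $\tau(t)\le(1-\varepsilon)e^{-\varepsilon t}$ for all $t\ge T$. Let $k\to\infty$, and put
$$K=k^2,\qquad J=\lceil TK\rceil,\qquad J'=\lceil K\ln K\rceil,\qquad N=\lceil K^3e^{Tk}\rceil,$$
$$q_0=e^{-\varepsilon/K},\qquad\rho=e^{2\varepsilon/K},\qquad r=k/(k-1).$$
Implicit constants depend only on $\mathcal P$, $T$ and $\varepsilon$. A quantity is *moderate* if it is at most $\exp(K^{O(1)})$. It is *negligible* if it is $o(\exp(-K^c))$ for every $c$.

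The coefficient of $z^t$ in a power series $w$ is written $w_t$. Call $w$ *$K$-integral* if $K^tw_t\in\mathbb Z$ for all $t$. Such series form a ring, in which those with constant term $1$ are invertible. We use the norm
$$\|w\|=\sum_t|w_t|\rho^t+\sup_t t|w_t|\rho^t,$$
which is submultiplicative by the product rule for $zw'$.

### A. Schemes

A *scheme* is a finite set of states with nonnegative integer weights $M_{uv}$, where $M_{uu}=0$. We write $u\to v$ when $M_{uv}>0$. This means that $u$ listens to $v$, so these arrows run opposite to arcs. The *degree* of $u$ is $d_u=\sum_vM_{uv}$, and the Laplacian is $\operatorname{diag}(d_u)-M$. The *cost* is $\sum_vn_v$, where $n_v=\max\{1,\max_uM_{uv}\}$.

**Lemma 3.** A scheme of cost $n$ yields an $n$-vertex simple directed graph whose spectrum is that of the scheme together with $n_v-1$ copies of each $d_v$.

**Proof of Lemma 3:** Replace each state $v$ by $n_v$ copies. Give every copy of $u$ the first $M_{uv}$ copies of $v$ as in-neighbors. The adjacency matrix maps all vectors into the subspace of vectors that are constant on copies. On this subspace the Laplacian is that of the scheme, and on the quotient it acts by the degrees. ∎

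For a scheme with Laplacian $L$, put $P=I-L/K$. The eigenvalues $\lambda\ne K$ correspond to the zeros $z=K/(K-\lambda)$ of $\det(I-zP)$. Zeros with $|z|>r$ give $\operatorname{Re}\lambda>k$.

Give a step $u\to v$ the value $M_{uv}/(\sigma+d_u)$, where $\sigma=K/z-K$. For $d_u=K$ this value is $zM_{uv}/K$. The generating function of a family of walks is the sum, over those walks, of the products of their step values. We use two standard rules.

- The determinant is multiplicative over blocks that are joined without creating cycles. A single state contributes $1-z(1-d_u/K)$.
- If $h$ has degree $K$, the determinant equals the determinant with $h$ deleted, times one minus the generating function of first returns to $h$. This is the Schur complement formula.

**Lemma 4.** Let $\varphi_1,\varphi_2,\varphi_3$ be $K$-integral polynomials with nonnegative coefficients, divisible by $z^3$, of degree at most $n_0$, and with $\sum\varphi_c(1)=1$. Let $u$ be a state with no outgoing weights, and let $v_1,v_2,v_3$ be target states, possibly including $u$.

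One can give $u$ degree $K$ and add an acyclic set of new states, of degrees at least $K$, so that the walks from $u$ through new states to $v_c$ have generating function $\varphi_c$. The added cost is $O(n_0^2K)$, with all new degrees equal to $K$. If $\varphi_{1,t}\ge2K^{1-t}$ for $3\le t\le n_0$, there is also a construction of added cost $O(n_0K^3)$.

**Proof of Lemma 4:** For each $c$, create a delay line $(c,n_0)\to\dots\to(c,0)=v_c$ with weights $K$. By Kraft's lemma, any finite list of positive depths $i$ with $\sum K^{-i}=1$ is the list of leaf depths of a full $K$-ary tree. Such a tree has fewer internal nodes than leaves. We root it at $u$ and give its edges weight $1$.

For the first bound, write $\varphi_{c,t}=\sum_{i=1}^tb_{c,i,t-i}K^{-i}$ with integers $0\le b_{c,i,j}\le K$. Take $b_{c,i,j}$ leaves of depth $i$, and identify them with $(c,j)$.

For the second bound, let $D=n_0K+1$ and $\psi_c=(\sigma+D)\varphi_c$. The coefficients
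$$\psi_{c,t}=K\varphi_{c,t+1}+(D-K)\varphi_{c,t}$$
are nonnegative, lie in $K^{-t}\mathbb Z$, and vanish unless $2\le t\le n_0$. Their total is $D$. We choose nonnegative integers $b_{c,i,j}$ with
$$\psi_{c,t}=\sum_{i=2}^tb_{c,i,t-i}K^{-i},\qquad D\ \text{ dividing }\ B_i=\sum_{c,j}b_{c,i,j}.$$

For $c=2,3$, use the base-$K$ expansion, with the digit at $i=2$ unrestricted. For $c=1$, treat $t=n_0,\dots,3$ in turn. When $t$ is reached, every term of $B_t$ except $b_{1,t,0}$ is known. By the Chinese remainder theorem, choose $0\le b_{1,t,0}<KD$ congruent to $K^t\psi_{1,t}$ modulo $K$ and making $B_t$ divisible by $D$. The hypothesis gives $K^t\psi_{1,t}\ge KD$. So what remains of $\psi_{1,t}$ is nonnegative, and it can be expanded using $2\le i<t$.

Finally put $b_{1,2,0}=K^2\psi_{1,2}$. Since $\sum B_iK^{-i}=D$ and $\gcd(K,D)=1$, $D$ also divides $B_2$.

For each $i$, create $B_i/D$ states of degree $D$, whose weights to $(c,j)$ add up to $b_{c,i,j}$. Make these states the leaves of depth $i$. The resulting generating function is $\psi_c/(\sigma+D)=\varphi_c$.

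There are at most $K^2$ leaves of depth $2$, and at most $K+3$ of each other depth. Each leaf and internal node costs $1$. State $(c,j)$ costs at most $K+b_{c,2,j}$, with an additional $KD$ for $(1,0)$. Since $B_2\le K^2D$, the total is $O(n_0K^3)$. ∎

### B. Reduction to one entry and one exit

A *block* is a part of a scheme with one entry state, whose outgoing weights all lead to one outside state. Its *transfer function* is the generating function of the walks from the entry to that state. Put
$$\tilde\eta(z)=\prod_{\lambda\ \rm hidden}\big(1-(1-\lambda/K)z\big).$$
This polynomial is $K$-integral, since $\eta$ is monic with integer coefficients.

**Lemma 5.** There is a block of cost $O(K)$ that realizes $\mathcal P$, has all its other states of degree $K$, and has determinant $\tilde\eta\Delta_0$ and transfer function $\Gamma_0/\Delta_0$. Here $\Delta_0,\Gamma_0$ are coprime $K$-integral polynomials of bounded degree with bounded coefficients, and $\Delta_0(0)=1$.

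The reciprocal zeros $\mu$ of $\Delta_0$ satisfy $|\mu|\le\rho^{-4}$. Their power sums $\tau_j=\sum\mu^j$ satisfy $\tau_j\le q_0^j$ for $j>J$.

**Proof of Lemma 5:** The vertices of $\mathbb H$ are states, each listening to its in-neighbors in $\mathbb H$ with weight $1$. Add an entry $u_0$, a state $u_1$, a state $c_i$ for each input $i$, and states $v_j,w_j$ for each output $j$. Use the weights
$$i\xrightarrow{p_i}c_i\xrightarrow{\Theta_{ij}}v_j\xrightarrow{o_j}w_j\xrightarrow{1}j,\qquad u_0\xrightarrow{\alpha_j}v_j,\qquad c_i\xrightarrow{\beta_i}u_1.$$
Complete each new state to degree $K$ with weight to the exit. In Lemma 3, each vertex of $\mathbb H$ has one copy and $w_j$ has $o_j$ copies. So the resulting graph contains $\mathcal P$.

First treat $\Theta,\alpha,\beta$ as indeterminates. Let $P_0$ be the matrix $P$ restricted to the block. Eliminating the new states gives
$$\det(I-zP_0)=\det\!\big(I-z(I-L_{\mathcal P}/K)-(z/K)^4\tilde\Theta\big),\qquad\tilde\Theta_{ij}=p_i\Theta_{ij}o_j.\tag{2}$$
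The coefficients of (2) as a polynomial in $\Theta$ are port minors, up to powers of $z$ and nonzero constants. Their greatest common divisor is therefore $\tilde\eta$. Write (2) as $\tilde\eta\Delta_0$. Then every irreducible factor of $\Delta_0$ involves some $\Theta_{ij}$.

By Lemma 1(b), $\tilde\eta$ also divides the cofactors of $I-zP_0$ indexed by new states. So the transfer function is $\Gamma_0/\Delta_0$ with $\Gamma_0$ a polynomial. By Jacobi's formula, the coefficient of $\alpha_j\beta_i$ in $\Gamma_0$ is
$$\frac{z(1-z)}K\,\frac{\partial\Delta_0}{\partial\Theta_{ij}}.$$
Since $\Delta_0$ has degree at most one in $\Theta_{ij}$, a factor involving $\Theta_{ij}$ cannot divide this coefficient. Thus $\Delta_0$ and $\Gamma_0$ are coprime.

Their resultant and leading coefficients in $z$ are nonzero polynomials of bounded degree in the parameters. We can therefore give the parameters bounded positive integer values that keep $\Delta_0$ and $\Gamma_0$ coprime. Both polynomials are then $K$-integral.

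As $K\to\infty$, $P_0$ tends to $\operatorname{diag}(I_\nu,0)$. By (2) and Hurwitz's theorem, $\nu$ of its eigenvalues have the form $1-(\lambda+o(1))/K$, where $\lambda$ runs over the spectrum of $L_{\mathcal P}$. The others tend to $0$. This gives $|\mu|\le\rho^{-4}$. It also bounds the coefficients, because those of the transfer function are probabilities.

Finally, $\tau_j-\tau(j/K)\to0$ uniformly for $j/K$ in compact subsets of $(0,\infty)$, and $\tau_j=O(\rho^{-4j})$. The choice of $\varepsilon$ now gives $\tau_j\le q_0^j$ for all $j>J$. ∎

### C. Filling the trace

Define $y(z)=\sum_{J<j\le J'}y_jz^j$ by rounding $(q_0^j-\tau_j)/(jK)\ge0$ down to a multiple of $K^{-J}$. Then add to $y_{J'}$ one of the first $\deg\Gamma_0+1$ positive multiples of $K^{-J}$, chosen so that $1-y$ is coprime to $\Gamma_0$. This is possible because each zero of $\Gamma_0$ excludes at most one choice.

Since $\rho^{J'}=O(K^{2\varepsilon})$, both $y(\rho^2)$ and $\|y\|$ are $O(K^{-0.9})$. Lemma 4 gives a block whose entry has return function $y$ and exit function $(1-y(1))z^J$. Place $K$ such blocks in series after the block of Lemma 5, and call the result the *plant*. Its determinant is $\tilde\eta\Delta$ and its transfer function is $\Phi=\Gamma/\Delta$, where
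$$\Delta=\Delta_0(1-y)^K,\qquad\Gamma=\Gamma_0\big((1-y(1))z^J\big)^K.$$

These polynomials are coprime, and $\deg\Gamma<\deg\Delta\le K^3$. On $|z|\le\rho^2$, both $\Delta$ and $1/\Delta$ are analytic and moderate. The series $\Phi$ has nonnegative coefficients, with $\Phi(1)=1$ and $\Phi(\rho)=e^{O(K)}$.

Next let
$$E(z)=\exp\sum_{j\le J'}\frac{(q_0z)^j}j,$$
a rescaling of the generating function of permutations without long cycles [15]. The derivative of $(1-q_0z)E$ is $-q_0(q_0z)^{J'}E$. Hence $1-(1-q_0z)E$ has nonnegative coefficients, which vanish in degrees at most $J'$.

Truncate this series at degree $K^2$, and round its coefficients down to multiples of $K^{-J}$. Add one of the first $\deg\Delta+1$ positive multiples of $K^{-J}$ to the top coefficient. Call the result $\tilde y$, choosing the multiple so that $\Omega=1-\tilde y$ is coprime to $\Delta$.

**Lemma 6.** We have $\Omega=(1-qz)E_1$, where $q=q_0+O(e^{-\varepsilon K/2})$ is real. The polynomial $E_1$ has degree $K^2-1$, and all its coefficients are at least $K^{-J}$. On $|z|\le\rho^2$, both $E_1$ and $1/E_1$ are analytic and moderate.

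The coefficient of $z^j$ in $\log(\Delta E_1)$ is $O(1/j)$ for $j\le J$. The terms of degree above $J$ form a series of norm $o(1)$.

**Proof of Lemma 6:** On $|z|\le\rho^4$ we have $|\log E|\le K^{0.1}$. Cauchy's estimates bound the truncation error, and the rounding errors are $K^{-J}e^{O(K)}$. Together they give
$$|\Omega-(1-q_0z)E|\le e^{-\varepsilon K}\qquad\text{on }|z|\le\rho^3.$$
So $\Omega/E=1-q_0z+O(e^{-\varepsilon K/2})$ on this disc. By Rouché's theorem, $\Omega$ has exactly one zero $1/q$ there. It is real and has the stated size.

On the boundary circle, $|1-qz|\ge\varepsilon/K$. The maximum principle then gives $E_1/E=1+O(e^{-\varepsilon K/3})$ throughout the disc. In particular $\|\log(E_1/E)\|=o(1)$. Since $\tilde y(1/q)=1$, the coefficient of $z^t$ in $E_1$ is $\sum_{j>t}\tilde y_jq^{t-j}$, which is at least $K^{-J}$ for $t<K^2$.

Also $\|K\log(1-y)+Ky\|=O(K\|y\|^2)=o(1)$. Up to a series of norm $o(1)$, therefore,
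$$\log(\Delta E_1)=-\sum_{j\ge1}\frac{\tau_j}jz^j-Ky+\sum_{j\le J'}\frac{(q_0z)^j}j.$$
For $j\le J$, the coefficients are $O(1/j)$. For $J<j\le J'$, the three terms cancel up to rounding. The terms with $j>J'$ have norm $O(\rho^{-3J'})=o(1)$. ∎

Note that $\Omega(1)\ge1-q\ge\varepsilon/(2K)$. Write $\Omega(1)=e_1+e_2$, where $e_2$ is one of the first $K^2+1$ positive multiples of $K^{-J}$. Choose it so that
$$\Lambda=e_1\Delta+e_2\Gamma$$
is coprime to $\Omega$. Each zero of $\Omega$ excludes at most one choice, since $\Delta$ does not vanish there. With $\theta=e_2/e_1$, we have
$$\theta\,\Phi(\rho)=K^{-J+O(1)}e^{O(K)}=o(1).\tag{3}$$

We can now describe the whole scheme. Besides the plant, it has a *hub* $h$ and a *slow state* $u$, both wired by Lemma 4.

- The plant exits to $h$.
- The slow state returns to itself with $\tilde y$, goes to $h$ with $e_1z^J$, and enters the plant with $e_2z^J$.
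- The hub returns to itself with $f$, enters the plant with $g_1$, and goes to $u$ with $g_2$.

The polynomials $f,g_1,g_2$ remain to be chosen. By the two determinant rules, $\det(I-zP)$ is the product of $\tilde\eta$, factors from acyclic states of degree above $K$, and
$$\mathcal D=\Delta\Omega(1-f)-\Omega\Gamma g_1-z^J\Lambda g_2.\tag{4}$$
We need the only zero of $\mathcal D$ in $|z|\le r$ to be a simple zero at $1$.

### D. The target polynomial

**Lemma 7.** There is a $K$-integral polynomial $\chi$ of degree at most $N$ with the following properties.

(a) Its only zero in $|z|\le r$ is a simple zero at $1$, and $|\chi|>e^{-N}$ on $|z|=r$.

(b) The series $F=1-\chi/(\Delta\Omega)$ has $F_0=F_1=F_2=0$, and $F_t\ge\varepsilon q^t/(3K)$ for $t\ge3$.

(c) The sum $\sum|\chi_t|\rho^t$ is moderate, and $\chi(1/q)=(1+o(1))(1-1/q)\Delta(1/q)E_1(1/q)$.

**Proof of Lemma 7:** Let $S_0=S_1=S_2=1$. For $t\ge3$, let $S_t$ be $q^t$ rounded up to a multiple of $K^{-t}$. Then $F^*=1-(1-z)S$ is divisible by $z^3$, and
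$$\frac{\varepsilon q^t}{2K}\le F^*_t\le\frac{4\varepsilon q^t}K\qquad(t\ge3).$$
Moreover $U=(1-qz)S$ equals $1+o(1)$ on $|z|\le4$.

The series $W=S\Delta\Omega=U\Delta E_1$ is $K$-integral. Write $-\log W=\sum\ell_jz^j/j$. By Lemma 6, $\ell_j=O(1)$ for $j\le J$, and the terms of degree above $J$ have norm $o(1)$.

Factor $W$ as $\prod_{j\ge1}(1-(z/K)^j)^{a_j}$, determining the integers $a_j$ successively. Then $\sum_{d\mid j}da_d=\ell_jK^j$, and Möbius inversion gives $ja_j=O(K^j)$ for $j\le J$. Put
$$R=\prod_{j\le J}\big(1-(z/K)^j\big)^{a_j}.$$
This series is $K$-integral, and $\log R$ agrees with $\log W$ through degree $J$. Its coefficients of degree $j>J$ are $O(K^{-j/2})$, because only divisors $d\le j/2$ contribute. Consequently $\|R/W-1\|=o(1)$. Since $r^J=O(e^{Tk})$, we also have
$$|\log R|\le Ke^{Tk}\qquad\text{on }|z|\le re^{1/K}.$$

Let $R_0$ be the Taylor polynomial of $R$ of degree $N-1$, and set $\chi=(1-z)R_0$. On $|z|\le r$, Cauchy's estimates give
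$$|R-R_0|\le2K\exp(Ke^{Tk}-N/K)<\tfrac12\exp(-Ke^{Tk}).$$
Thus $|R_0|\ge\frac12\exp(-Ke^{Tk})$ there, which proves (a).

This error is negligible, and $1/W$ is moderate on $|z|\le\rho^2$. Hence $R_0=W(1+\omega)$, where $\|\omega\|=o(1)$ and $\omega_t=0$ for $t\le J$. This proves (c).

Finally, $F=F^*-\omega+F^*\omega$. Since $\rho^{-1}<q$ and $J\ge TK$, the bound on $\|\omega\|$ shows that both $\omega_t$ and $(F^*\omega)_t$ are $o(q^t/K)$, uniformly in $t$. This proves (b). ∎

### E. Wiring the hub

**Lemma 8.** There are real polynomials $f,g_1,g_2$ with nonnegative coefficients and degree at most $3N$ such that $\mathcal D=\chi$ and $f(1)+g_1(1)+g_2(1)=1$. Moreover, $z^N$ divides $g_1$ and $g_2$, $f_t=F_t$ for $t<N$, and $f_t\ge\varepsilon q^t/(4K)$ for $3\le t\le2N$.

**Proof of Lemma 8:** We compute modulo $\Delta$ and modulo $\Omega$, representing each class by its remainder. We start with two estimates.

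First, $\Delta,\Gamma,\Omega,\Lambda$ are $K$-integral polynomials of degree $K^{O(1)}$ with moderate coefficients. Their leading coefficients therefore have moderate reciprocals. Clear denominators and apply Cramer's rule to the Sylvester systems. This shows that $\Gamma^{-1}$ and $\Omega^{-1}$ modulo $\Delta$, and $\Lambda^{-1}$ modulo $\Omega$, have moderate coefficients.

Second, a $d\times d$ matrix $B$ with spectral radius at most $1/\rho$ satisfies
$$\|B^j\|_2\le\rho^{-j}(j+1)^d(1+\rho\|B\|_2)^d,$$
by its Schur form. So modulo $\Delta$, multiplication by $z^{-j}$ has norm at most $\rho^{-j}$ times a moderate factor, for $0\le j\le3N$. The same holds modulo $\Omega$ on the invariant subspace of remainders vanishing at $1/q$. A complementary invariant line is spanned by $E_1$. The two projections have moderate norm, because $E_1(1/q)\ge1$. Note also that $(\rho q)^{-N}$ is negligible.

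*Choice of $g_2$.* Put $g_2=z^{2N+1-J}\xi$, where $\deg\xi<K^2$ and
$$\xi\equiv-z^{-2N-1}\chi\Lambda^{-1}\pmod\Omega.$$
Then $\mathcal D\equiv\chi\pmod\Omega$, whatever $f$ and $g_1$ are. Write $\xi=\gamma E_1+\xi_0$ with $\xi_0(1/q)=0$. Evaluating at $1/q$, and using Lemma 7(c) and (3), gives
$$\gamma=(1+o(1))(1-q)q^{2N}/e_1.$$
By Lemma 7(c) and the two estimates, the coefficients of $\xi_0$ are $q^{2N}$ times negligible quantities. Those of $E_1$ are at least $K^{-J}$. So $g_2$ has nonnegative coefficients.

*Choice of $g_1$.* Let $d=\deg\Delta$, and put
$$g_1=e_2\gamma\sum_{t=N}^{2N}q^{t-2N-1}z^t+z^{2N-d}\zeta,\qquad\deg\zeta<d.$$
Modulo $\Delta$, the equation $\mathcal D=\chi$ reads $\Omega g_1+e_2z^{2N+1}\xi\equiv-\chi\Gamma^{-1}$. After summing the geometric series, we see that it holds for
$$\zeta\equiv-z^d\Omega^{-1}\Big(z^{-2N}\chi\Gamma^{-1}+e_2\gamma q^{-N-1}z^{-N}E_1+e_2z\xi_0\Big)\pmod\Delta.$$
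Up to moderate factors, the three terms have sizes at most $\rho^{-2N}$, $q^N\rho^{-N}$, and that of $\xi_0$. Each is $q^{2N}$ times a negligible quantity. Hence
$$g_{1,t}=(1+o(1))\,\theta(1-q)q^{t-1}\qquad(N\le t\le2N),\tag{5}$$
and the other coefficients of $g_1$ vanish.

*Choice of $f$.* The coprime polynomials $\Delta$ and $\Omega$ both divide $\chi+\Omega\Gamma g_1+z^J\Lambda g_2$. Therefore
$$f=F-g_1\Phi-z^{2N+1}\frac{\Lambda\xi}{\Delta\Omega}$$
is a polynomial, and it makes $\mathcal D=\chi$. Since $\deg\Gamma<\deg\Delta$ and $\deg\xi<\deg\Omega$, each term on the right is $O(|z|^{2N})$ at infinity. Thus $\deg f\le2N$.

For $t\le2N$, the last term contributes nothing to $f_t$. By (3) and (5), $(g_1\Phi)_t=o(q^t/K)$, and it vanishes for $t<N$. Lemma 7(b) now gives the claims about $f_t$. Evaluating $\mathcal D=\chi$ at $z=1$ gives $f(1)+g_1(1)+g_2(1)=1$. ∎

**Proof of Theorem 3:** The coefficients of degree below $N$ in Lemma 8 are already $K$-integral. In each of $f,g_1,g_2$, replace every coefficient of degree $N\le t\le3N$ by the next strictly larger multiple of $K^{-N}$. Then decrease $f_N$, by at most $10NK^{-N}$, to restore the total $1$.

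The new polynomials are $K$-integral, have nonnegative coefficients, and are divisible by $z^3$. They also satisfy $f_t\ge2K^{1-t}$ for $3\le t\le3N$. So Lemma 4 wires the hub at cost $O(NK^3)$. The rest of the scheme costs $K^{O(1)}$, and the total cost is $e^{(T+o(1))k}$.

On $|z|=r\le2$, rounding changes (4) by at most a moderate multiple of $NK^{-N}2^{3N}$. This is less than $e^{-N}$. By Lemma 7(a) and Rouché's theorem, the new $\mathcal D$ has exactly one zero in $|z|\le r$. That zero is $1$, because the total is still $1$.

The spectrum of the scheme thus consists of one $0$, the hidden eigenvalues, and eigenvalues with real part above $k$. Lemma 3 turns the scheme into a simple directed graph containing $\mathcal P$, adding only eigenvalues that are at least $K$. Each copy of $h$ has $K\ge k$ in-neighbors outside $\mathbb H$.

Finally, suppose that every vertex of $\mathbb H$ has a directed path to an output. Every state has a walk to $h$, so the unique source component of the graph contains a copy of $h$. From $h$ there are walks to all copies of every $w_j$, and from these to all of $\mathbb H$. The source component therefore contains $\mathcal P$, as well as the in-neighbors of that copy of $h$. Its spectrum is part of the spectrum above, and it includes the hidden eigenvalues by Lemma 1(b). This component is the required strongly connected graph. ∎

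## IV. Conclusion

For open patterns and integer values of algebraic connectivity, uncontrollable and unobservable modes are the only local obstruction to optimality. Any other slow behavior can be removed by the surrounding network. The heat trace of the pattern determines how large that network must be.

Some questions remain. The optimal graphs in Theorem 1 are large, and they have $k(n-1)+s$ arcs with $s$ depending on the pattern and on $k$. The theorem does not decide which patterns occur for a prescribed pair $(n,m)$, and in particular for $m=k(n-1)$. Theorem 2 leaves a gap between its two constants in the tangential case $T_-<T_+$. Finally, algebraic connectivity describes only the eventual rate of agreement. It would be useful to know what the long delay lines in the construction cost in transient performance.
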